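# Instance-Optimal Compressed Counting for Non-Negative Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed Counting (Li, SODA 2009) estimates the $\alpha$th frequency moment $F_{(\alpha)}$ of a non-negative stream from $k$ linear counters. Its best known estimators have error of order $\Delta F_{(\alpha)}/\sqrt k$, where $\Delta=|\alpha-1|$, however the data are distributed. We determine the best error separately for every input, for $\alpha$ in any fixed compact subinterval of $(0,2)$.

We define an explicit quantity $\mathcal E_m(A)=O(F_{(\alpha)}/\sqrt m)$ and construct one linear sketch, with $O(m\log(1/\delta))$ counters, whose error on each non-negative vector $A$ is $O(\Delta\,\mathcal E_m(A))$ with probability $1-\delta$. The number of counters does not depend on the dimension. Conversely, no linear sketch with $cm$ counters, even one designed for $A$, achieves a smaller order of error with probability $2/3$ on all vectors obtained from $A$ by permuting its entries and changing each by at most 50%.

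For Zipf data with fixed exponent $z>1$, small $\Delta$ and relative error $\epsilon\le\Delta$, the sample complexity drops from $\Delta^2/\epsilon^2$ to $(\Delta/\epsilon)^{2/(2\alpha z-1)}$. The results extend to Shannon entropy. We count real-valued counters, assume fully random projections, and do not bound the decoding time.

## 1 Introduction

One counter gives the sum of a data stream. Compressed Counting (CC) [1] shows that moments of order close to 1 are also cheap when the data are non-negative. Real streams have a second useful property: a few entries usually carry much of the mass. CC cannot exploit this, because the law of its counters depends on the data only through $F_{(\alpha)}$. We show how much can be gained from it.

### 1.1 The Relaxed Strict-Turnstile Model

A vector $A\in\mathbb R^D$ receives additive updates of either sign. As in [1], we require $A\ge0$ only at query time. The target is $F_{(\alpha)}=\sum_iA_i^\alpha$.

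A *linear sketch with $k$ counters* draws a random matrix $R\in\mathbb R^{k\times D}$, maintains $RA$, and computes an estimate from $R$, $RA$ and private randomness. Its *sample complexity* is $k$.

Fix $a\in(0,1/2]$ and assume $a\le\alpha\le2-a$ throughout. The positive constants $c,C,C_0,\dots$ depend only on $a$. Put

$$\varphi(u)=\frac{u^\alpha-u}{\alpha-1},\qquad \Phi(A)=\sum_i\varphi(A_i),$$

with $\varphi(u)=u\log u$ at $\alpha=1$. Since $F_{(\alpha)}=F_{(1)}+(\alpha-1)\Phi$ and $F_{(1)}$ takes one counter, an error $\rho$ in $\Phi$ corresponds to an error $\Delta\rho$ in $F_{(\alpha)}$.

### 1.2 Previous Work

Frequency moments entered streaming with [2]. Symmetric stable projections [3] use $O(\epsilon^{-2})$ counters, and [4] settled the number of bits for fixed $\alpha$. Theorem 4.1 of [1] gives, for fixed $\epsilon$ and $\Delta\to0$,

$$k=\left(\frac1{\log(1+\epsilon)}+\frac{2\sqrt\Delta}{\log^{3/2}(1+\epsilon)}+o(\sqrt\Delta)\right)\log\frac1\delta .$$

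For $\alpha<1$ and $\epsilon\le\Delta$, Li and Zhang [5] improved this to $O(\Delta^2\epsilon^{-2}\log(1/\delta))$. Clifford and Cosma [6] gave the corresponding bound for Shannon entropy. For $\alpha<1$ and $\epsilon\gg\Delta$, the sample minimum [7] needs only about $\log(1/\delta)/\log(\epsilon/\Delta)$ counters. Our gains are in the range $\epsilon\ll\Delta$, where the sample complexity is large.

Error bounds that ignore the largest entries are standard for point queries [8, 9], and [10] used Zipf assumptions to estimate $F_{(2)}$. The closest algorithms to ours [11, 12] identify large entries and treat them separately. Identification costs a logarithmic factor: stable recovery of $m$ entries needs $\Omega(m\log(D/m))$ counters [13]. Our sketch avoids that factor.

### 1.3 Breaking the $\Delta^2/\epsilon^2$ Barrier

Let $\mathcal N(A)$ consist of all coordinate permutations of the vectors $A'$ with $A_i/2\le A'_i\le3A_i/2$ for every $i$. Suppose some sketch with $k$ counters, designed with knowledge of $A$, has error $\rho$ with probability $2/3$ on each member of $\mathcal N(A)$. Theorems 4.1 and 5.1 show that our sketch, which knows nothing about $A$, has error $O(\rho)$ there with $O(k)$ counters. This is the sense in which it is *instance-optimal*.

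The bound $\Delta^2/\epsilon^2$ is the cost of flat data. On skewed data the cost can be polynomially smaller.

### 1.4 The Error Functional

For $p\in(0,2]$ and $m>0$, define the *level*

$$t_p(m)=\inf\Big\{x>0:\ \sum_i\min\{1,(A_i/x)^p\}\le m\Big\}.$$

This is the threshold familiar from weighted sampling [14]. It is zero exactly when $A$ has at most $m$ nonzero entries. Otherwise the sum equals $m$ at $x=t_p(m)$. At most $m$ entries exceed $t_p(m)$.

Put $\tau=t_\alpha(m)$ and $\sigma=t_2(m)\le\tau$, and let $\ell_x(u)=\int_x^{\max(u,x)}v^{\alpha-2}\,dv$. Scalar functions act on vectors entrywise, and $\|\cdot\|$ is the Euclidean norm. Define

$$\mathcal E_m(A)=\sqrt m\,\tau^\alpha+\sigma\,\|\ell_\tau(A)\|,\tag{1.1}$$

with $\mathcal E_m(A)=0$ if $\tau=0$. The first term is the sampling error of the small entries. The second comes from reading each large entry with noise $\sigma$. We will use the inequality

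$$\max(u,x)^{\alpha-1}\le x^{\alpha-1}+\ell_x(u).\tag{1.2}$$

**Lemma 1.1.**

1. If $0<y\le x\le x'$ and at most $N$ entries exceed $x$, then $y\|\ell_x(A)\|\le y\|\ell_{x'}(A)\|+\sqrt N\,x'^{\alpha}/\alpha$. In particular, $\mathcal E_m(A)\le C\sqrt m\,x^\alpha+x\|\ell_x(A)\|$ for every positive $x\ge\tau$.
2. $\mathcal E_m(A')\le C\,\mathcal E_m(A)$ for all $A'\in\mathcal N(A)$.
3. If the entries outside the $m$ largest contribute at most $\theta F_{(\alpha)}$, where $0<\theta\le1$, then
$$\mathcal E_{2m}(A)\le C\,\frac{F_{(\alpha)}}{\sqrt m}\left(\theta+\frac{|\theta^{1/\alpha}-\theta|}{\Delta}\right).$$
At $\alpha=1$ the last fraction is $\theta\log(1/\theta)$.

*Proof:* See Appendix A. □

### 1.5 Random Projections and Estimators

We write $\varphi$ as a mixture of exponentials and cut the mixture at an estimate of $1/\tau$. Such representations have been used for sketching in [15, 16].

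The upper part is estimated by sparse Pareto projections, a one-sided form of those in [17]. The lower part could be read from a hash table with about $m^2$ cells. We store only $O(m)$ coarse cells and undo their collisions along a binary tree. Collisions at depth $l$ have probability proportional to $2^{-l}$, so the correction at that depth tolerates noise of size $2^{l/5}$. We show that $O(m)$ counters can simulate such noisy readings at all depths together.

The simulation borrows weighted tree embeddings from [18], the doubling argument of [19], and a debiasing step as in [20]. It is followed by soft thresholding [21].

### 1.6 Paper Organization

Section 2 gives applications. Section 3 constructs the projections, Section 4 analyzes the estimator, and Section 5 states the lower bound. Longer proofs are in the appendices.

## 2 Three Applications

These follow from Theorems 4.1 and 5.1.

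### 2.1 Residual Error Bounds

Suppose the entries outside the $m_0$ largest contribute at most $\theta F_{(\alpha)}$. By Lemma 1.1(3), relative error $\epsilon$ is achieved with probability $1-\delta$ using

$$k=O\left(\Big(m_0+\frac{(\Delta\theta+|\theta^{1/\alpha}-\theta|)^2}{\epsilon^2}\Big)\log\frac1\delta\right).$$

Taking $m_0=\theta=1$ gives $O((1+\Delta^2/\epsilon^2)\log(1/\delta))$ for all inputs. For $\alpha<1$, the additive error is at most $C/\sqrt m$ times the $\alpha$th moment of the entries *outside the $m$ largest*, using $O(m\log(1/\delta))$ counters.

### 2.2 Zipf Data

Fix $z>1$ and let $\Delta\le\min\{1/(4z),(z-1)/(2z)\}$. Consider the vectors whose sorted entries are, up to a common scale, within a factor 2 of $i^{-z}$. Constants in this subsection depend on $z$.

At unit scale, $F_{(\alpha)}=\Theta(1)$ and $\tau\le x:=Cm^{-z}$. Also $\ell_x(A_i)\le Cx^{\alpha-1}(m/i)^{1/4}$ for $i\le m$, and $\ell_x(A_i)=0$ for $i>m$. Lemma 1.1(1) gives $\mathcal E_m=O(m^{1/2-\alpha z})$. If $D\ge2m$, then $\tau\ge cm^{-z}$, so this order is attained.

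Hence, for $0<\epsilon\le\Delta$ and success probability $2/3$, the optimal sample complexity on this class is

$$\Theta\left((\Delta/\epsilon)^{2/(2\alpha z-1)}\right),$$

provided $D$ is at least this large. For $z=2$ and $\alpha\to1$, the exponent tends to $2/3$, compared with $2$ for [5].

### 2.3 Shannon Entropy

At $\alpha=1$, the entropy of $A/F_{(1)}$ is $\log F_{(1)}-\Phi/F_{(1)}$. We therefore estimate it within $C\mathcal E_m(A)/F_{(1)}$. On the Zipf class, additive error $\eta\le1$ with probability $2/3$ takes $\Theta(\eta^{-2/(2z-1)})$ counters for large $D$, compared with $O(\eta^{-2})$ in [6].

## 3 The Random Projections

Fix an integer $m\ge1$ and let $M=\lceil C_1m\rceil$, with $C_1$ large. All random objects defined below are drawn independently.

### 3.1 Three Pilot Counters

For $p\in\{\alpha,2\}$, store $x_p=\sum_i\chi_iS_iA_i$, where $\chi_i$ is Bernoulli with mean $1/(200m)$ and $S_i$ is standard symmetric $p$-stable. Set $\hat\tau=|x_\alpha|$ and $\hat\sigma=\min(|x_2|,\hat\tau)$. Also store $b=200M\sum_i\chi'_iA_i$, where $\chi'_i$ is Bernoulli with mean $1/(200M)$.

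**Lemma 3.1.** With probability at least $0.95$,

$$t_\alpha(M)\le\hat\tau\le C\tau,\qquad t_2(M)\le\hat\sigma\le C\sigma,$$

and, if $\hat\sigma>0$, then $\big|b-\sum_{A_i\le\hat\sigma}A_i\big|\le CM\hat\sigma$.

*Proof:* The counter $x_p$ has the law of $Y^{1/p}S$, where $Y=\sum_i\chi_iA_i^p$. Uniformly in $p\in[a,2]$, we have $1/C\le|S|\le C$ except with probability $1/200$.

If $t=t_p(m)>0$, the event $Y>t^p$ forces $\sum_i\chi_i\min\{1,(A_i/t)^p\}\ge1$. This has probability at most $1/200$ by Markov's inequality. If $t=0$, a union bound gives the same estimate.

If $t=t_p(M)>0$, the same sum has mean $M/(200m)$ and variance at most its mean. By Chebyshev's inequality, $Y\ge C_1t^p/400$ except with probability $1/200$. These facts and $t_2(M)\le t_\alpha(M)$ give the first two claims.

Condition on $\hat\sigma>0$ with $\hat\sigma\ge t_2(M)$. Except with probability $1/200$, no entry above $\hat\sigma$ is sampled in $b$. The other entries contribute variance at most $200M^2\hat\sigma^2$. Chebyshev's inequality gives the last claim. □

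We also store $2M$ Vandermonde counters, which determine $A$ if it has at most $M$ nonzero entries. On the event of Lemma 3.1, this covers the case $\hat\sigma=0$ exactly. **From now on we condition on that event, with $\hat\sigma>0$.**

### 3.2 The Hash Tree

Take $n_0=\lceil C_0M\rceil$ complete binary trees of depth $L=\lceil\log_2(100M)\rceil$. There are $n_l=2^ln_0$ *cells* at depth $l$. Assign each index to a uniformly random leaf, and let $\mu_l(B)$ be the sum of the entries below the cell $B$ of depth $l$. We store:

- the vector $\mu_0$;
- $G\,(2^{-l/10}\mu_l)_{0\le l\le L}$, where $G$ has $k_*=\lceil CM\rceil$ rows of independent $N(0,1/k_*)$ entries;
- $G_l\mu_l$ for $1\le l\le L$, where $G_l$ has $k_l=\lceil M/l^2\rceil$ rows of independent $N(0,1)$ entries.

These are $O(M)$ linear counters.

At query time, divide these counters and $b$ by $\hat\sigma$, keeping their names. Put $u_i=A_i/\hat\sigma$. Call $i$ *heavy* if $u_i>1$, and *light* otherwise. With $b^*=\sum_{\rm light}u_i$,

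$$\#\{\text{heavy }i\}\le M,\qquad\sum_{\rm light}u_i^2\le M,\qquad|b-b^*|\le CM.\tag{3.1}$$

Center the cells by setting $v_l=\mu_l-b/n_l$. Write $v_l=h_l+w_l$, where $h_l$ sums the heavy entries. Each $v_l(B)$ is still the sum of the values at the two children of $B$.

**Lemma 3.2.** For $|\xi|\le2$,

$$\log \mathbf Ee^{\xi w_l(B)}=\frac1{n_l}\Big[\sum_{\rm light}(e^{\xi u_i}-1-\xi u_i)+\xi(b^*-b)\Big]+O\Big(\frac{\xi^2M}{n_l^2}\Big).$$

Consequently $\omega_l:=e^{|w_l|}-1$ satisfies $\mathbf E\,\omega_l(B)^2\le CM/n_l$. The constants do not depend on $C_0\ge1$.

*Proof:* The left side equals $\sum_{\rm light}\log(1+(e^{\xi u_i}-1)/n_l)-\xi b/n_l$. Expand the logarithms and use (3.1). The result is $O(|\xi|M/n_l)$. Finally, $\omega_l^2\le(e^{w_l}-1)^2+(e^{-w_l}-1)^2$. □

### 3.3 Reading Every Depth

For $x=(x_l)_{0\le l\le L}$, let $\|x\|_*^2=\sum_l2^{-l/5}\|x_l\|^2$. We abbreviate $G(2^{-l/10}x_l)_l$ to $Gx$.

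A *cut* is a set of cells whose subtrees partition the leaves. Let $\mathcal H$ be the set of vectors of cell sums of non-negative leaf masses for which some cut, of size at most $n_0+100M$, has at most one nonzero leaf below each of its cells. Choose $\hat h\in\mathcal H$ minimizing $\|G(\hat h-v)\|$. A minimizer exists because $\mathcal H$ is a finite union of polyhedral cones.

**Lemma 3.3.** With probability at least $0.96$, $\|\hat h-v\|_*\le C\sqrt M$.

*Proof:* See Appendix B. □

The error of $\hat h$ depends on the tree. We next replace it by independent noise. Put $\nu_l=C_22^{l/5}$, with $C_2$ large. Compute $z_l=G_l(v_l-\hat h_l)$ and

$$\tilde v_l=\hat h_l+\frac{G_l^{\mathsf T}z_l}{k_l}+\Big(\nu_l^2-\frac{\|z_l\|^2}{k_l^2}\Big)_+^{1/2}\gamma'_l,$$

where $\gamma'_l$ is a fresh standard Gaussian vector.

**Lemma 3.4.** Jointly with the leaf assignment, $(\tilde v_l)_{l=1}^L$ is within total variation distance $0.05$ of $(v_l+\nu_l\gamma_l)_{l=1}^L$, where the $\gamma_l$ are standard Gaussian vectors independent of each other and of the assignment.

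*Proof:* Condition on the assignment and on $G$, and assume the event of Lemma 3.3. Put $y=v_l-\hat h_l$, so that $\|y\|\le C2^{l/10}\sqrt M$. The case $y=0$ is immediate.

Given $z_l$, the vector $G_l^{\mathsf T}z_l$ is $\|z_l\|^2y/\|y\|^2$ plus a centered Gaussian with variance $\|z_l\|^2$ in every direction orthogonal to $y$. Suppose $\|z_l\|\le k_l\nu_l$. Then $\tilde v_l-v_l$ is Gaussian with mean $(\|z_l\|^2/(k_l\|y\|^2)-1)y$. Its variance is $\nu_l^2$ orthogonally to $y$, and $\nu_l^2-\|z_l\|^2/k_l^2$ along $y$. Its distance from $N(0,\nu_l^2I)$ is therefore at most

$$\frac C{\nu_l}\left(\Big|\frac{\|z_l\|^2}{k_l\|y\|^2}-1\Big|\,\|y\|+\frac{\|z_l\|}{k_l}\right).$$

This bound is trivial when $\|z_l\|>k_l\nu_l$. Since $\|z_l\|^2/\|y\|^2$ is chi-square with $k_l$ degrees of freedom, the bound has mean at most $C\|y\|/(\sqrt{k_l}\,\nu_l)\le Cl2^{-l/10}/C_2$. The depths are conditionally independent, and these means sum to at most $0.01$. □

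## 4 The Estimator

Let

$$I(u)=\int_0^\infty\big(e^{-su}-1+su\,1_{s\le1/\hat\tau}\big)s^{-1-\alpha}\,ds.$$

Then $I(0)=0$ and $I''(u)=\Gamma(2-\alpha)u^{\alpha-2}$. Also $\varphi(0)=\varphi(1)=0$ and $\varphi''(u)=\alpha u^{\alpha-2}$. Hence

$$\Phi=\frac{\alpha}{\Gamma(2-\alpha)}\big(J_{\rm lo}-J_{\rm hi}-I(1)F_{(1)}\big),\tag{4.1}$$

where, with $g(x)=e^{-x}-1+x$ and $s_0=\hat\sigma/\hat\tau\le1$,

$$J_{\rm hi}=\sum_i\int_{1/\hat\tau}^\infty\frac{1-e^{-sA_i}}{s^{1+\alpha}}\,ds,\qquad J_{\rm lo}=\hat\sigma^\alpha\int_0^{s_0}\frac{\sum_ig(su_i)}{s^{1+\alpha}}\,ds.$$

The sum $F_{(1)}$ is known from $\mu_0$. We estimate the two integrals and substitute in (4.1) to get $\hat\Phi$.

### 4.1 The Upper Integral

Store $M$ independent counters of the form $x=\sum_i\chi_ir_iA_i$. Here $\chi_i$ is Bernoulli with mean $q=1/(2M)$, and $\Pr(r_i>y)=y^{-\alpha}$ for $y\ge1$. Let $\bar Z$ be the average of $Z=e^{-x/\hat\tau}$ over these counters, and set $\hat J_{\rm hi}=-\hat\tau^\alpha\log\bar Z/(\alpha q)$.

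**Lemma 4.1.** With probability at least $0.99$, $|\hat J_{\rm hi}-J_{\rm hi}|\le C\sqrt M\,\hat\tau^\alpha$.

*Proof:* Put $\xi_i=1-e^{-r_iA_i/\hat\tau}$. A change of variable gives $\sum_i\mathbf E\xi_i=\alpha\hat\tau^{-\alpha}J_{\rm hi}$. Moreover,

$$\mathbf E\xi_i^2\le\mathbf E\min\{1,r_iA_i/\hat\tau\}^2\le\frac2{2-\alpha}\min\{1,(A_i/\hat\tau)^\alpha\},$$

so $\sum_i\mathbf E\xi_i^2\le CM$. Since $Z=\prod_i(1-\chi_i\xi_i)$,

$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\le\exp\Big(4q\sum_i\mathbf E\xi_i^2\Big)\le C,\qquad-\frac{\log\mathbf EZ}q=\sum_i\mathbf E\xi_i+O(1).$$

For large $C_1$, Chebyshev's inequality gives $|\log\bar Z-\log\mathbf EZ|\le C/\sqrt M$ with probability $0.99$. □

### 4.2 The Lower Integral

For $0<s\le s_0$, define

$$\phi_l=\frac1{n_l}\sum_Be^{-sv_l(B)},\qquad f_l=1-e^{-sv_l}.$$

For $l\ge1$, let $\Sigma_l$ be the permutation matrix that swaps siblings at depth $l$. Let $\Pi_l=\mathbf1\mathbf1^{\mathsf T}/n_l$ and $W_l=\Sigma_l-\Pi_l$. Additivity of $v$ and $W_l\mathbf1=0$ give the exact identity

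$$\phi_l^2=\phi_{l-1}-f_l^{\mathsf T}W_lf_l/n_l.\tag{4.2}$$

We know $\phi_0$ exactly, and we run (4.2) on thresholded readings. Set

$$\bar v_l=(\tilde v_l-\nu_l\sqrt{2l})_+,\qquad\bar f_l=1-e^{-s\bar v_l},\qquad\underline\phi_l=1-\tfrac122^{-l/2},$$

$$\hat\phi_0=\phi_0,\qquad\hat\phi_l=\max\big\{\underline\phi_l^{\,2},\ \hat\phi_{l-1}-\bar f_l^{\mathsf T}W_l\bar f_l/n_l\big\}^{1/2}.$$

The estimate is

$$\hat J_{\rm lo}=\hat\sigma^\alpha\int_0^{s_0}\Big[n_L(\hat\phi_L-1)+s\Big(\sum_iu_i-b\Big)\Big]s^{-1-\alpha}\,ds.$$

With $\phi_L$ in place of $\hat\phi_L$, the bracket equals $\sum_Bg(sv_L(B))$. The next two lemmas bound the two resulting errors in terms of

$$\lambda(u)=\int_0^{s_0}(1-e^{-su})s^{-\alpha}\,ds,\qquad\Lambda^2=\sum_{\rm heavy}\lambda(u_i)^2.$$

**Lemma 4.2.** Suppose $\tilde v_l=v_l+\nu_l\gamma_l$ as in Lemma 3.4, and $C_0$ is large. With probability at least $0.95$,

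$$\Big|\int_0^{s_0}n_L(\hat\phi_L-\phi_L)\,s^{-1-\alpha}\,ds\Big|\le C(\sqrt M+\Lambda).$$

*Proof:* See Appendix C. □

**Lemma 4.3.** With probability at least $0.97$,

$$\int_0^{s_0}\Big|\sum_Bg(sv_L(B))-\sum_ig(su_i)\Big|s^{-1-\alpha}\,ds\le C(1+\Lambda).$$

*Proof:* See Appendix D. □

### 4.3 Sample Complexity Bound

**Theorem 4.1.** Let $a\le\alpha\le2-a$, let $m\ge1$ be an integer, and let $0<\delta\le1/3$. There is a linear sketch with at most $Cm\log(1/\delta)$ counters such that, for every $A\in\mathbb R^D_{\ge0}$, with probability at least $1-\delta$,

$$|\hat\Phi-\Phi(A)|\le C\,\mathcal E_m(A)\qquad\text{and}\qquad|\hat F_{(\alpha)}-F_{(\alpha)}|\le C\Delta\,\mathcal E_m(A).$$

*Proof:* The construction uses $O(m)$ counters. By Lemmas 3.1, 3.4 and 4.1–4.3, with probability at least $0.8$, either $A$ is recovered exactly or

$$|\hat\Phi-\Phi|\le C\big(\sqrt M\,\hat\tau^\alpha+\hat\sigma^\alpha\Lambda\big).$$

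Substitute $s=\hat\sigma/v$ in the definition of $\lambda$, and use $1-e^{-x}\le\min(1,x)$ and (1.2):

$$\hat\sigma^\alpha\lambda(u_i)=\hat\sigma\int_{\hat\tau}^\infty(1-e^{-A_i/v})v^{\alpha-2}\,dv\le C\hat\sigma\big(\hat\tau^{\alpha-1}+\ell_{\hat\tau}(A_i)\big).$$

There are at most $M$ heavy indices, and $\hat\sigma\le\hat\tau$. The error is thus at most $C(\sqrt M\hat\tau^\alpha+\hat\sigma\|\ell_{\hat\tau}(A)\|)$.

If $\hat\tau\ge\tau$, then $\ell_{\hat\tau}\le\ell_\tau$. Otherwise apply Lemma 1.1(1) with $(y,x,x')=(\hat\sigma,\hat\tau,\tau)$. In both cases, $\hat\tau\le C\tau$ and $\hat\sigma\le C\sigma$ give the bound $C\mathcal E_m(A)$.

Take the median of $O(\log(1/\delta))$ independent copies, and set $\hat F_{(\alpha)}=F_{(1)}+(\alpha-1)\hat\Phi$. □

## 5 The Lower Bound

**Theorem 5.1.** Let $a\le\alpha\le2-a$, $A\in\mathbb R^D_{\ge0}$ and $1\le k\le cm$. Suppose a linear sketch with $k$ counters, which may depend on $A$, satisfies

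$$\Pr\big(|\hat\Phi-\Phi(A')|\le\rho\big)\ge2/3\quad\text{for every }A'\in\mathcal N(A).$$

Then $\rho\ge c\,\mathcal E_m(A)$. Consequently, the same guarantee for $F_{(\alpha)}$ requires error at least $c\Delta\,\mathcal E_m(A)$.

*Proof:* See Appendix E. □

Taking $m=\lceil k/c\rceil$ in both theorems, together with Lemma 1.1(2), proves the claim of Section 1.3. For the all-ones vector with $D>m$, we have $\mathcal E_m=F_{(\alpha)}/\sqrt m$. So the worst-case order $\Delta^2/\epsilon^2$ cannot be improved when $\epsilon\le\Delta$ and $D$ is large.

## 6 Conclusion

For non-negative data and constant failure probability, (1.1) gives the local minimax error of linear sketches, up to constant factors in the error and in the number of counters. One sketch attains it for all inputs and in every dimension.

Three questions remain. The decoder finds $\hat h$ by exhaustive search, and we give no efficient substitute. We do not bound the precision or the randomness needed for an implementation in bits. Finally, we do not show that the factor $\log(1/\delta)$ is optimal for each input.

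## A Proof of Lemma 1.1

**(1)** We have $\ell_x(u)\le\ell_{x'}(u)+\ell_x(x')$ and $y\,\ell_x(x')\le\int_0^{x'}v^{\alpha-1}dv$. Only the entries above $x$ contribute. The second assertion follows by applying the first to $\sigma\le\tau\le x$.

**(2)** Assume $\tau>0$ and undo the permutation. Levels are monotone and homogeneous in $A$, so those of $A'$ lie between $1/2$ and $3/2$ times those of $A$. At most $m$ entries of $A'$ exceed its level $\tau'$. For each of them, (1.2) gives

$$\ell_{\tau'}(A'_i)\le\int_{\tau/2}^{\frac32\max(A_i,\tau)}v^{\alpha-2}dv\le C\big(\tau^{\alpha-1}+\ell_\tau(A_i)\big).$$

Take norms and use $\sigma\le\tau$.

**(3)** Put $X=(F_{(\alpha)}/m)^{1/\alpha}$ and $x=\theta^{1/\alpha}X$. Then $\sum_i\min\{1,(A_i/x)^\alpha\}\le2m$, so $x\ge t_\alpha(2m)$. Bounding $v^{\alpha-2}$ by $X^{\alpha/2-1}v^{\alpha/2-1}$ for $v\ge X$ gives $\ell_X(u)\le\frac2\alpha X^{\alpha/2-1}u^{\alpha/2}$. Therefore

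$$\|\ell_x(A)\|\le\sqrt{2m}\,\ell_x(X)+\tfrac2\alpha\sqrt m\,X^{\alpha-1}.$$

Part (1) and (1.2) yield $\mathcal E_{2m}\le C\sqrt m\,(x^\alpha+x\ell_x(X))$, which is the stated bound.

## B Proof of Lemma 3.3

All distances between tree vectors use $\|\cdot\|_*$.

**The heavy part lies in $\mathcal H$.** Starting from the roots, split every non-leaf cell that contains at least two heavy indices. The expected number of splits is at most $\sum_l\binom M2/n_l\le M$. So $h\in\mathcal H$ with probability at least $0.99$.

**A covering bound.** We claim that the part of $\mathcal H$ in a ball of radius $r$ can be covered by $e^d$ balls of radius $r/2$ centered in $\mathcal H$, where $d=CM$.

A depth-first encoding shows that there are $e^{O(M)}$ admissible cuts. It therefore suffices to treat one cut. The corresponding part of $\mathcal H$ lies in an orthogonal product of $N=O(M)$ factors. There is a line for each cell above the cut. For each cell of the cut, there is the cone generated by a single leaf mass in its subtree.

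In each factor, a ball of radius $R$ about one of its points is covered by $(CR/\eta)^{11}$ sets of diameter $\eta$, for $\eta\le R$. This is clear for a line. For a cone, rescale so that relative depth $j$ has weight $2^{-j/10}$, and let the center have mass $x$. A point of the ball has mass within $R$ of $x$. Its path agrees with the path of the center at every depth with $(x+R)2^{-j/10}>2R$. To locate the point within $\eta$, specify its mass to precision $c\eta$ and its path at the depths with $(x+R)2^{-j/10}>c\eta$. This requires at most $10\log_2(CR/\eta)$ further binary choices.

Now take a ball of radius $2r$ about a point of the product, and put $\eta=r/(2\sqrt N)$. Round the distance in factor $j$ up to $p_j\eta$, with $p_j$ a positive integer. By Cauchy–Schwarz, $\sum_jp_j\le5N$. There are at most $2^{5N}$ such sequences. Each needs at most $\prod_j(Cp_j)^{11}\le e^{CN}$ sets of diameter $\sqrt N\eta=r/2$. This proves the claim.

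**The projection separates distant points.** We follow [19]. Fix $h\in\mathcal H$ and $r>0$, and take $k_*\ge Cd$. The covering bound and Dudley's inequality show that a ball of radius $r$ in $\mathcal H$ has Gaussian width at most $Cr\sqrt d$. By the Gaussian matrix bound $\mathbf E\sup_{y\in T}\|Gy\|\le\sup_{y\in T}\|y\|_*+\mathrm{width}(T)/\sqrt{k_*}$ and Gaussian concentration [22], for fixed $x\in\mathcal H$,

$$\Pr\Big(\sup_{x'\in\mathcal H,\ \|x'-x\|_*\le r}\|G(x'-x)\|>(j+2)r\Big)\le e^{-k_*j^2/2}.$$

Cover the shell $2^jr\le\|x-h\|_*<2^{j+1}r$ of $\mathcal H$ by $e^{d(j+1)}$ balls of radius $r$ that meet it. Each center $x$ is at distance at least $2^{j-1}r$ from $h$. The chi-square bound $\Pr(\chi_k^2\le k\zeta^2)\le(\sqrt e\,\zeta)^k$ gives

$$\Pr\big(\|G(x-h)\|\le(j+3)r\big)\le\big(\sqrt e\,(j+3)2^{1-j}\big)^{k_*}\le e^{-k_*j/2}$$

for all $j$ above an absolute constant $j_0$. Sum over the centers and over $j\ge j_0$. With probability $0.99$, every $x\in\mathcal H$ with $\|G(x-h)\|\le r$ has $\|x-h\|_*\le2^{j_0}r$.

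**Conclusion.** Lemma 3.2 gives $\mathbf E\|Gw\|^2=\mathbf E\|w\|_*^2\le CM$. So both norms are at most $C\sqrt M$ with probability $0.98$. Minimality of $\hat h$ gives $\|G(\hat h-h)\|\le2\|Gw\|$. Apply the separation statement with $r=2C\sqrt M$, and use $v=h+w$.

## C Proof of Lemma 4.2

**Step 1: random matchings.** Let $\Sigma$ be the matrix of a uniform perfect matching on $n\ge4$ points, and let $\Pi=\mathbf1\mathbf1^{\mathsf T}/n$. For every fixed matrix $K$,

$$\mathbf E\langle K,\Sigma-\Pi\rangle^2\le C\|K\|_F^2/n.\tag{C.1}$$

Indeed, $\Sigma-\Pi=(I-\Pi)\Sigma(I-\Pi)$, so we may assume that $K$ is symmetric with zero row sums. The expectation then equals

$$\frac{2\sum_{i\ne j}K_{ij}^2}{n-1}+\frac{(\operatorname{tr}K)^2-4\sum_iK_{ii}^2+2\sum_{i\ne j}K_{ij}^2}{(n-1)(n-3)},$$

and $(\operatorname{tr}K)^2\le n\|K\|_F^2$.

**Step 2: the readings.** Let $d_l=|\bar v_l-h_l|+\omega_l$. Since $s\le1$ and $h_l,\bar v_l\ge0$, we have, entrywise,

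$$|f_l-\bar f_l|\le sd_l,\qquad|f_l+\bar f_l|\le2(1-e^{-sh_l})+sd_l.\tag{C.2}$$

On the at most $M$ cells with a heavy index, $|\bar v_l-h_l|\le|w_l|+\nu_l(|\gamma_l|+\sqrt{2l})$. On the other cells it is at most $|w_l|+\nu_l(\gamma_l-\sqrt{2l})_+$, and $\mathbf E(\gamma-\sqrt{2l})_+^2\le e^{-l}$ for a standard normal $\gamma$. Hence $\mathbf E\|d_l\|^2\le Cl\nu_l^2M$.

The function $\lambda$ is subadditive, so $\mathbf E\|\lambda(h_l)\|^2\le(1+M/n_l)\Lambda^2$. Markov's inequality and a union bound show that, with probability $0.97$, for all $1\le l\le L$,

$$\|\omega_l\|^2\le Cl^2M,\qquad\|d_l\|^2\le Cl^3\nu_l^2M,\qquad\|\lambda(h_l)\|^2\le Cl^2\Lambda^2.\tag{C.3}$$

The first constant does not depend on $C_0$.

On cells with no heavy index, $e^{-sv_l}\ge1-sw_l$. Also $\sum_Bw_l(B)=b^*-b$. Under (C.3), for large $C_0$ and all $s\le s_0$, it follows that

$$\phi_l\ge1-\frac{M+|b-b^*|+\sqrt M\|w_l\|}{n_l}\ge1-\tfrac142^{-l/2}.\tag{C.4}$$

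**Step 3: linearizing the recursion.** Assume (C.3), and put

$$\varepsilon_l=n_l(\hat\phi_l-\phi_l),\qquad\zeta_l=(f_l-\bar f_l)^{\mathsf T}W_l(f_l+\bar f_l),\qquad Z=\sum_l|\zeta_l|.$$

If the maximum defining $\hat\phi_l$ is attained by its second argument, then (4.2) gives

$$\varepsilon_l=\frac2{\hat\phi_l+\phi_l}\big(\varepsilon_{l-1}+\zeta_l/2\big).$$

Otherwise we say that depth $l$ is clipped. By (C.4), clipping can only make $|\varepsilon_l|$ smaller than the absolute value of this expression. Since $\prod_l\underline\phi_l^{-1}\le C$, we get $|\varepsilon_l|\le CZ$ for all $l$.

Clipping at depth $l$ implies $|\varepsilon_l|\ge n_l2^{-l/2}/4\ge M/4$. So there is no clipping when $Z\le cM$. In that case, replacing $2/(\hat\phi_l+\phi_l)$ by $1/\phi_l$ changes that factor by $O(Z/n_l)$. Thus

$$\varepsilon_L=\frac12\sum_l\kappa_l\zeta_l+O(Z^2/M),\qquad\kappa_l=\prod_{j=l}^L\phi_j^{-1}\le C.\tag{C.5}$$

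When $Z>cM$, (C.5) holds as well, because both $\varepsilon_L$ and the sum are $O(Z)$.

**Step 4: exchangeability.** Define

$$K_l=\int_0^{s_0}\kappa_l\,(f_l-\bar f_l)(f_l+\bar f_l)^{\mathsf T}s^{-1-\alpha}\,ds.$$

Then $\int_0^{s_0}\kappa_l\zeta_ls^{-1-\alpha}ds=\langle K_l,W_l\rangle$.

Permute the cells of depth $l$ together with their subtrees. This preserves the joint law of $(h_j,w_j,\gamma_j)_{j\ge l}$ and leaves $\kappa_l$ and $\|d_l\|$ unchanged. Conditionally on these data up to such a permutation, the sibling matching at depth $l$ is therefore uniform. We apply (C.1) under this conditioning, without conditioning on (C.3).

Apply it to $K_l$, and also to $(f_l-\bar f_l)(f_l+\bar f_l)^{\mathsf T}$ for each $s$. By (C.2), the latter has squared norm at most $Cs^2\|d_l\|^2(M+\|d_l\|^2)$. Markov's inequality and a union bound show that, with probability $0.98$, for all $l$,

$$|\langle K_l,W_l\rangle|\le\frac{Cl\|K_l\|_F}{\sqrt{n_l}},\qquad\int_0^{s_0}\frac{\zeta_l^2}{s^{1+\alpha}}ds\le\frac{Cl^2\|d_l\|^2(M+\|d_l\|^2)}{n_l}.$$

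Now assume (C.3) too. Integrating (C.2) entrywise gives $\|K_l\|_F\le C\|d_l\|(\|\lambda(h_l)\|+\|d_l\|)$. Since $\nu_l=C_22^{l/5}$,

$$\sum_l|\langle K_l,W_l\rangle|\le C(\Lambda+\sqrt M)\sum_ll^42^{-l/10}\le C(\Lambda+\sqrt M).$$

Finally, $Z^2\le C\sum_ll^2\zeta_l^2$, so

$$\frac1M\int_0^{s_0}Z^2s^{-1-\alpha}ds\le C\sum_ll^{10}2^{-l/5}\le C.$$

Integrating (C.5) proves the lemma.

## D Proof of Lemma 4.3

Write $n=n_L\ge100M^2$ and drop the subscript $L$. With probability at least $0.99$, the heavy indices occupy distinct leaves. The identity

$$g(x+y)=g(x)+g(y)+(1-e^{-x})(1-e^{-y})\tag{D.1}$$

then shows that the difference to be bounded equals

$$\sum_B(1-e^{-sh(B)})(1-e^{-sw(B)})+\Big[T-\sum_{\rm light}g(su_i)\Big],\qquad T=\sum_Bg(sw(B)).$$

The first part contributes at most $\sum_{\rm heavy}\lambda(u_i)\,\omega(B_i)$ to the integral, where $B_i$ is the leaf of $i$. The heavy leaves are independent of $w$. By Lemma 3.2, this sum has mean at most $C\sqrt M\Lambda\sqrt{M/n}\le C\Lambda$.

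For the second part, Lemma 3.2 with $\xi=-s$ gives

$$\mathbf ET=n(\mathbf Ee^{-sw(B)}-1)+s(b^*-b)=\sum_{\rm light}g(su_i)+O(s^2M^2/n).$$

Let $w^{(i)}$ omit the light index $i$. By (D.1), placing $i$ in leaf $B$ adds $g(su_i)+(1-e^{-su_i})(1-e^{-sw^{(i)}(B)})$ to $T$. Lemma 3.2 also applies to $w^{(i)}$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}T\le\sum_{\rm light}s^2u_i^2\cdot Cs^2M/n\le Cs^4.$$

So the second part has expected absolute value at most $Cs^2$. Integrate, and apply Markov's inequality to each part.

## E Proof of Theorem 5.1

Assume $\tau>0$, and ignore zero entries in the sums below. By repetition and a median, we may assume that the failure probability is at most a small constant $\delta_0$, chosen below. We add two counters, with coefficients $1$ and $\varphi'(A_i)$. These changes multiply $k$ by a constant, so we may still take $k/m$ as small, and $m$ as large, as needed.

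Put

$$\tau_1=t_\alpha(m/2),\qquad U_1=\sqrt m\,\tau_1^\alpha,\qquad U_2=\sigma\|\ell_{\tau_1}(A)\|.$$

By Lemma 1.1(1), $\mathcal E_m(A)\le C(U_1+U_2)$. The numbers $q_i=\min(A_i,\tau_1)^\alpha$ satisfy $\sum_iq_i=m\tau_1^\alpha/2$ and $\sum_iq_i^2\le U_1^2$.

**A smooth prior.** Let $y$ have independent entries with density $\cos^2(\pi y/2)$ on $[-1,1]$. Its score $\psi_i=\pi\tan(\pi y_i/2)$ satisfies $\mathbf E\psi_i=0$, $\mathbf E\psi_i^2=\pi^2$ and $\mathbf Ey_i\psi_i=1$. Let $z$ be a unit vector, and let $P$ be an orthogonal projection of rank at most $k$. Differentiating the densities along the flows $y+\eta z$ and $e^{-\eta P}y$ gives

$$d_{\rm TV}(y,y+\eta z)\le\tfrac\eta2\mathbf E|\langle\psi,z\rangle|\le2\eta,\tag{E.1}$$

$$d_{\rm TV}(Py,e^{-\eta}Py)\le\tfrac\eta2\mathbf E|\psi^{\mathsf T}Py-\operatorname{tr}P|\le C\eta\sqrt k.\tag{E.2}$$

The last step uses $\operatorname{Var}(\psi^{\mathsf T}Py)\le C\|P\|_F^2$.

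**The first term.** Let $\beta_i=\frac12A_i^{1-\alpha/2}q_i^{1/2}\le A_i/2$. Consider the inputs $A_i+\beta_ix_i$, with $x=y$ or $x=e^{-\eta}y$, where $0<\eta\le1$. Both lie in $\mathcal N(A)$. Using the second added counter, the sketch estimates $\sum_ib_i(x_i)$ within $\rho$, where

$$b_i(x)=\varphi(A_i+\beta_ix)-\varphi(A_i)-\varphi'(A_i)\beta_ix.$$

On $[-1,1]$ we have $cq_i\le b_i''\le Cq_i$, so $xb_i'(x)\ge cq_ix^2$ and $0\le b_i\le Cq_i$. The means of the sum under the two priors thus differ by at least $c\eta m\tau_1^\alpha$. Both standard deviations are at most $CU_1$.

Take $\eta=C_3/\sqrt m$, with $C_3$ so large that the gap exceeds both $U_1$ and $40$ standard deviations. If $\rho$ were less than a quarter of the gap, the midpoint test would err with probability at most $0.01+\delta_0$ under each prior. However, given $R$, the counters are a function of $Px$, where $P$ projects onto the row space of $R\operatorname{diag}(\beta)$. By (E.2), their two laws are within distance $CC_3\sqrt{k/m}\le1/2$. This is a contradiction, so

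$$\rho\ge U_1/4.\tag{E.3}$$

**The second term.** We may assume $U_2\ge U_1$. Now let $\beta_i=\frac14\min(A_i,\sigma)$, and place the entries $A_i+\beta_ix_i$ in uniformly random order. Let $V$ be the row space of $R$, pulled back through this permutation. It contains $\mathbf1$. Define

$$d_i=\varphi'(A_i)-\varphi'(\tau_1),\qquad Q=\min_{v\in V}\sum_i\beta_i^2(d_i-v_i)^2.$$

For $A_i>\tau_1$ we have $d_i=\alpha\ell_{\tau_1}(A_i)$. For $A_i\le\tau_1$ we have $d_i\le0$ and $A_i|d_i|\le2(A_i\tau_1)^{\alpha/2}$. Taking $v=0$ gives $Q\le CU_2^2$.

We next bound $\mathbf EQ$ from below. Let $p_i=\min(1,A_i/\sigma)^2$, so that $\sum_ip_i=m$. Include each $i$ in a set $S$ independently with probability $p_i$. Then

$$16Q/\sigma^2\ge\mathbf E_S\min_{v\in V}\sum_{i\in S}(d_i-v_i)^2.$$

Fix $S$, with $n=|S|\ge2k$. The projection onto the orthogonal complement of $V|_S$ annihilates $\mathbf1$ and has trace at least $n-k$. Its law is invariant under permutations of $S$. Its mean is therefore at least $\frac12(I-\mathbf1\mathbf1^{\mathsf T}/n)$, and the expected minimum is at least $\frac1{2n}\sum_{i<j\in S}(d_i-d_j)^2$.

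Given $i,j\in S$, we have $m/2\le|S|\le2m$ with probability at least $1/2$. Hence

$$16\,\mathbf EQ/\sigma^2\ge\frac1{8m}\sum_{i<j}p_ip_j(d_i-d_j)^2.$$

Keep only the pairs with one entry above $\tau_1$ and the other not. At most $m/2$ entries exceed $\tau_1$, and each has $p_i=1$. The remaining weights sum to at least $m/2$. This gives $\mathbf EQ\ge cU_2^2$. Together with $Q\le CU_2^2$, it yields a constant $c_1>0$, independent of $\delta_0$, such that

$$\Pr(Q\ge c_1U_2^2)\ge c_1.$$

Choose $\eta=\delta_0=c_1/8$. Let $v^*$ attain the minimum defining $Q$. Let $z$ be the unit vector proportional to $(\beta_i(d_i-v_i^*))_i$, or zero if $Q=0$. The normal equations show that $x=y$ and $x=y+\eta z$ produce identical counters, and that $\sum_i\beta_iz_i\varphi'(A_i)=\sqrt Q$.

Along the segment between these inputs, $|x_i|\le2$. So the derivative of $\Phi$ in the direction $z$ differs from $\sqrt Q$ by at most

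$$C\sum_i|z_i|\beta_i^2A_i^{\alpha-2}\le C\sum_i|z_i|q_i\le CU_1.$$

The estimate fails on $x=y$ with probability at most $\delta_0$. Applying (E.1) conditionally on $R$ and the permutation, it fails on $x=y+\eta z$ with probability at most $\delta_0+2\eta$. These probabilities sum to $c_1/2$. With positive probability, therefore, $Q\ge c_1U_2^2$ and one estimate is within $\rho$ of both values of $\Phi$. Thus

$$2\rho\ge\eta\,(\sqrt{c_1}\,U_2-CU_1).$$

Combining this with (E.3) gives $\rho\ge c(U_1+U_2)\ge c\,\mathcal E_m(A)$.
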